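\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\def\cvd{\hfill $\Box$\medskip}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\cone{{\rm cone}\,}
\def\prcore{{\rm prcore}\,}

\title{\bf\large Sharp Limits for Separation between a Point and a Convex Set in Groups and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} Li and Mastroeni proved that a convex set with nonempty pseudo relative core in a commutative group can be properly separated from every outside point. We study how far this assumption can be weakened. In countable groups we characterize proper separation by a list of $\aleph_1$ countable obstructions. In every countable group of infinite rank no countable list suffices, and neither does any Borel condition, since the properly separable convex sets form a complete analytic family. For an uncountable cardinal $\kappa$, proper separation passes from the subsets of cardinality less than $\kappa$ to the whole convex set, in all commutative groups, if and only if $\kappa$ is $\omega_1$-strongly compact. The completeness and the large cardinal bound persist for convex sets of integer vectors within distance $\sqrt3$ of the point, whereas within distance $\sqrt2$ an outside point can always be properly separated. We also give an application to Lagrange multipliers for problems with cone constraints.

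\section{Introduction}
In infinite dimensions, a separation theorem needs a regularity assumption on the convex set. Weakening this assumption is a recurrent theme of convex analysis, since each improvement yields multiplier rules for more optimization problems.

Borwein and Giladi \cite{BG16,BG18} developed convex analysis in groups and monoids, with additive functions in place of linear ones; see also \cite{JP15} for semigroups. Li and Mastroeni studied separation in $\Z^n$ \cite{LM20}, and then in commutative groups for sets with nonempty quasi core \cite{LM24}. Very recently \cite{LM26}, they showed that a nonempty pseudo relative core is enough to separate a convex set properly from an outside point. They also presented an example of Ritzenthaler, the lexicographic cone of finitely supported integer sequences, which shows that some assumption is needed \cite[Example 5.1]{LM26}.

Three questions arise. Can the sequence core, quasi core, pseudo relative core be continued until the assumption is also necessary? Does Ritzenthaler's cone, perhaps with a few companions, account for every failure? Finally, the finite subsets of that cone can be separated from an outside point, while the cone cannot. Is it enough to test subsets of some larger size, in the spirit of Kirchberger's theorem \cite{Kir03}? We obtain the following answers.
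\begin{itemize}
\item In countable groups, we prove a theorem of the alternative with no core assumption. It uses obstructions indexed by the countable ordinals, and Ritzenthaler's example corresponds to the ordinal $1$ (Theorem \ref{T:alt}). In infinite rank, no countable list of countable obstructions suffices (Corollary \ref{C:list}).

\item In every countable group of infinite rank, proper separability is complete analytic. Moreover, any Borel assumption that guarantees separation from even one point must exclude a convex cone that is properly separable from all points (Corollary \ref{C:borel}). The three core assumptions above are Borel.

\item Let $\kappa$ be uncountable. Testing the subsets of cardinality less than $\kappa$ is sufficient in all commutative groups if and only if $\kappa$ is $\omega_1$-strongly compact (Theorem \ref{T:kappa}). Thus no cardinal is sufficient unless measurable cardinals exist. Testing countable subsets is insufficient in every group of uncountable rank (Theorem \ref{T:aleph1}).

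\item Every problem of properly separating a convex set from an outside point reduces to one in which the point is $0$ and the set consists of vectors with at most three nonzero entries, all equal to $\pm1$ (Theorem \ref{T:red}). With two entries, separation always holds (Proposition \ref{P:easy}).
\end{itemize}

The closest earlier work that we know concerns other structures. For real vector spaces, Nikodym \cite{Nik53} and Klee \cite{Kle56} showed that the linear closure of a convex set may have to be iterated any countable number of times, and Kakutani and Klee \cite{KK63} described the difference between countable and uncountable dimension. The proof of Theorem \ref{T:alt} adapts that iteration. Mackey \cite{Mac44} related positive functionals on $\R^I$ to Ulam's measure problem \cite{Ula30}, and we use both authors' arguments in section 6. The $\omega_1$-strongly compact cardinals are known to govern an analogous question on homomorphisms into $\Z$ \cite{BM14,EA87}. In that question an element is fixed in advance. For proper separation, the point giving the strict inequality changes with the subset, and an additional argument is needed to find one point that works globally.

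Section 2 fixes the terminology. Sections 3 and 4 contain the two constructions on which the lower bounds rest. We treat countable groups in section 5 and uncountable groups in section 6. Section 7 deals with optimization problems with cone constraints.

\section{Basic concepts and notations}
We work in ZFC. All groups are commutative, and $\N:=\{1,2,\dots\}$. The rank of a group $X$ is $\dim_\Q(X\otimes\Q)$. We write $\Z^{(J)}$ for the group of finitely supported integer vectors indexed by $J$, with unit vectors $e^j$ and Euclidean norm $\|\cdot\|$, and we use the same notation for other direct sums. Since $\R$ is divisible, a real additive function on any subgroup extends additively to the whole group.

\begin{definition}{\rm (Convex set, cone and pseudo relative core) \cite{BG18,LM26}}
Let $C$ be a subset of a group $X$. Consider the relations
\begin{equation}\label{E:conv}
rx=\sum_{i=1}^n r^ix^i,\qquad n,r,r^i\in\N,\quad x^i\in C,\quad x\in X.
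\end{equation}
The set $C$ is convex if \eqref{E:conv} with $r=\sum_ir^i$ implies $x\in C$. The set of all $x$ satisfying some relation \eqref{E:conv} is $\cone C$, and $C$ is a convex cone if $C=\cone C$. Finally,
$$\prcore C:=\{x\in C:\cone(C-x)\mbox{ is a subgroup of }X\}.$$
\end{definition}

A convex cone need not contain $0$. If $C$ is convex and $0\notin C$, then no nonempty finite sum of points of $C$, with repetitions allowed, equals $0$.

\begin{definition}{\rm (Separation)}
A nonempty set $C\subseteq X$ is separable from $x^0\in X$ if there is a nonzero additive $l:X\to\R$ with $l(x^0)\le l(x)$ for all $x\in C$. It is properly (resp., strictly) separable from $x^0$ if $l$ can be chosen so that the inequality is strict for some (resp., every) $x\in C$. It is nowhere separable if it is separable from no point of $X$.
\end{definition}

Thus $C$ is nowhere separable exactly when no nonzero additive function is bounded below on it. An additive function that is bounded below on a convex cone is nonnegative there, as one sees by taking multiples.

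\begin{lemma}\label{L:LM}{\rm \cite[Theorem 5.1]{LM26}}
A convex set $C$ with $\prcore C\ne\emptyset$ is properly separable from every $x^0\notin C$.
\end{lemma}

We use this lemma only when $\cone(C-x)=X$ for some $x\in C$, which is the case proved in \cite[Theorem 5.4]{LM24}.

If $X$ is countable, its subsets form the compact metrizable space $\{0,1\}^X$. A subset of a Polish space is analytic if it is the projection of a Borel subset of a product with another Polish space, and coanalytic if its complement is analytic. Both classes contain the Borel sets and are closed under countable unions, countable intersections and Borel preimages. An analytic set is complete if every analytic set is its preimage under a Borel map. A complete analytic set is not coanalytic; see \cite{Kec95}.

A tree is a set $T$ of finite sequences from $\N$ that contains the empty sequence and is closed under initial segments. A branch of $T$ is an element of $\N^\N$ whose finite initial segments all lie in $T$.

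\begin{lemma}\label{L:IF}{\rm \cite[Theorem 27.1]{Kec95}}
In the Polish space of all trees, the trees that have a branch form a complete analytic set.
\end{lemma}

\begin{remark}\label{R:core}{\rm
The assumption of Lemma \ref{L:LM} is simple in two respects. First, for countable $X$ it is Borel, as is every condition built from the statements $x\in C$ by quantifying over elements of $X$ and integers. Second, its failure is visible on a countable subset. Indeed, let $C\neq\emptyset=\prcore C$. For each $c\in C$ there is $c'\in C$ with $c-c'\notin\cone(C-c)$, since otherwise this cone would be a subgroup. Then $\{c,c',c'',\dots\}$ has empty pseudo relative core. We shall see that proper separability has neither property.}
\end{remark}

\section{Sparse convex sets in free groups}
We begin with three situations in which no core assumption is needed. By translation, we may take the point to be $0$.

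\begin{definition}{\rm (Sparse set and degree)}
A set $S\subseteq\Z^{(J)}$ is sparse if each of its points has two or three nonzero entries, all equal to $\pm1$, and the supports of two distinct points share at most one index. A subset of $\Z^{(J)}$ has degree at most $d$ if each index lies in the supports of at most $d$ of its points.
\end{definition}

\begin{proposition}\label{P:easy}
Let $C$ be a nonempty convex subset of a group $X$ with $0\notin C$. Then $C$ is properly separable from $0$ in each of the following cases:
\begin{itemize}
\item[\rm(i)] $X$ has finite rank.
\item[\rm(ii)] $X=\Z^{(J)}$ and $\|x\|\le\sqrt2$ for all $x\in C$.
\item[\rm(iii)] $X=\Z^{(J)}$ and $C$ has degree at most $2$.
\end{itemize}
\end{proposition}
{\bf Proof.} (i) Let $\iota:X\to X\otimes\Q=\Q^d$ be the natural map, whose kernel is the torsion subgroup. Suppose that $0$ lies in the convex hull of $\iota(C)$ in $\R^d$. Then it is a convex combination of affinely independent points of $\iota(C)$, so the coefficients are rational. Multiplying by a suitable integer, we get a vanishing sum of points of $C$, which is impossible. The conclusion follows, since disjoint nonempty convex subsets of $\R^d$ are properly separable \cite[Theorem 11.3]{Roc70}.

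(ii) By Zorn's lemma, there is a maximal subsemigroup $Q\supseteq C$ with $0\notin Q$. Suppose that $x\ne0$ and $\pm x\notin Q$. By maximality, $q+mx=0=q'-nx$ for some $q,q'\in Q$ and $m,n\in\N$. Then $nq+mq'=0$, a contradiction. So $Q$ is the set of positive elements of a total order on $X$.

After changing the signs of some coordinates, we may assume that all $e^j$ are positive. Each point of $C$ then has the form $e^i$, $e^i+e^j$ or $e^i-e^j$, with $e^i>e^j$. Fix $c\in C$, and let $e^p$ be the largest unit vector occurring in $c$. Set $l(e^j):=1$ if $e^j\ge e^p$, and $l(e^j):=0$ otherwise. Then $l\ge0$ on $C$ and $l(c)=1$.

(iii) Call two points of $C$ adjacent if their supports meet. Let $C_0$ be a connected component, and let $J_0$ be the union of the supports of its points. The projection onto $\Z^{(J_0)}$ annihilates $C\setminus C_0$, so it suffices to separate the convex set $C_0=C\cap\Z^{(J_0)}$ properly from $0$. If $C_0$ is finite, apply (i).

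Let $C_0$ be infinite. In a finite linear relation on $C_0$, the points with nonzero coefficients form a set closed under adjacency, because an index shared by two points occurs in no third one. This set is therefore empty. So $C_0$ is linearly independent, and some additive function equals $1$ on it. \cvd

\begin{lemma}\label{L:sparse}
Let $S$ be sparse, and assume that no nonempty finite sum of its points, with repetitions allowed, equals $0$. Then every subset of $S$ is convex.
\end{lemma}
{\bf Proof.} Let $rz=\sum_{i=1}^nr^ix^i$, where the $x^i\in S$ are distinct, $r^i\in\N$ and $r=\sum_ir^i$. By assumption, $z_j\ne0$ for some $j$. Since $|x^i_j|\le1$, we have $x^i_j=z_j$ for all $i$. Take $k\ne j$ in the support of $x^1$. It lies in the support of no other $x^i$, so $|z_k|=r^1/r$. As $z_k$ is an integer, $n=1$ and $z=x^1$. \cvd

The next theorem shows that the bounds in Proposition \ref{P:easy} (ii) and (iii) are exact. Its proof imitates the splitting of clauses and variables in the satisfiability problem \cite{Tov84}. Equations between auxiliary variables must be avoided, since two opposite vectors would put $0$ in the convex hull.

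\begin{theorem}\label{T:red}{\rm (Reduction to sparse convex sets)}
For every group $X$ there are a set $J$ and a map that assigns to each nonempty convex set $C\subseteq X\setminus\{0\}$ a nonempty sparse convex set $S(C)\subseteq\Z^{(J)}$, such that the following statements hold:
\begin{itemize}
\item[\rm(i)] $C$ is properly separable from $0$ if and only if $S(C)$ is.
\item[\rm(ii)] If $X$ is countable, then $J$ is countably infinite, $S(C)$ has degree at most $3$, and the map is continuous.
\item[\rm(iii)] Let $X$ and $\kappa$ be uncountable. If every nonempty subset of $C$ of cardinality less than $\kappa$ is strictly separable from $0$, then the same is true of $S(C)$.
\end{itemize}
\end{theorem}
{\bf Proof.} Let $F:=\Z^{(X)}$, and let $\pi:F\to X$ be the natural surjection. For each $a\in F\setminus\{0\}$ fix a representation
$$2a=t_{a,1}+\dots+t_{a,m(a)},$$
where each $t_{a,k}$ is a unit vector of $F$ or its negative. Necessarily $m(a)\ge2$. Obtain $\Z^{(J)}$ from $F$ by adjoining new unit vectors $y_{a,k}$ for $1\le k\le m(a)$ and $s_{a,k}$ for $1\le k<m(a)$. Put $s_{a,0}:=s_{a,m(a)}:=0$. If $X$ is countable, also arrange all pairs $(a,k)$ in a sequence.

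Given $C$, let $A:=\pi^{-1}(C)$. For $a\in A$, put $p_{a,k}:=t_{a,k}$, with one exception. If $X$ is countable and there are pairs $(b,j)$ before $(a,k)$ with $b\in A$ and $t_{b,j}=t_{a,k}$, take the last such pair and put $p_{a,k}:=y_{b,j}$. Let $S(C)$ consist of the vectors
$$v_{a,k}:=p_{a,k}-y_{a,k},\qquad w_{a,k}:=s_{a,k-1}+y_{a,k}-s_{a,k}\qquad(a\in A,\ 1\le k\le m(a)).$$

Each $v_{a,k}$ involves $y_{a,k}$ and either an earlier $y$ or a unit vector of $F$. So the vectors $v_{a,k}$ have distinct two-element supports and are linearly independent. Each $w_{a,k}$ involves its own $y_{a,k}$ and one or two of the vectors $s$, and two of the $w_{a,k}$ share at most one $s$. Hence $S(C)$ is sparse.

Define an additive map $\Phi:\Z^{(J)}\to F$, equal to the identity on $F$, by
$$\Phi(y_{a,k}):=t_{a,k},\qquad \Phi(s_{a,k}):=t_{a,1}+\dots+t_{a,k}\quad(1\le k<m(a)).$$
It sends $w_{a,m(a)}$ to $2a$ and all other points of $S(C)$ to $0$.

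Consider a vanishing combination of points of $S(C)$ with nonnegative integer coefficients. The coordinates $s_{a,k}$ show that $w_{a,1},\dots,w_{a,m(a)}$ have a common coefficient $n_a$. Applying $\pi\Phi$ gives $\sum_a2n_a\pi(a)=0$, so all $n_a$ vanish. The remaining coefficients vanish by linear independence. By Lemma \ref{L:sparse}, $S(C)$ is convex.

(i) If $l$ separates $C$ properly from $0$, then $l\pi\Phi$ does so for $S(C)$. Conversely, let $l'$ be additive, nonnegative on $S(C)$ and positive at one of its points. For $a\in A$ we have
\begin{equation}\label{E:sum}
2a=\sum_kw_{a,k}+\sum_k(t_{a,k}-y_{a,k}),
\end{equation}
and $t_{a,k}-y_{a,k}$ is a finite sum of vectors $v_{b,j}$ that includes $v_{a,k}$. Every point of $S(C)$ thus occurs in one of the sums \eqref{E:sum}. Hence $l'\ge0$ on $A$, and $l'(a)>0$ for some $a\in A$. Since $A$ contains $a+\ker\pi$, the function $l'$ vanishes on $\ker\pi$. So $l'|_F=l\pi$, where $l$ separates $C$ properly from $0$.

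(ii) A unit vector of $F$ occurs at most once with each sign, each $s_{a,k}$ occurs at most twice, and each $y_{a,k}$ occurs at most three times. A given vector can equal $v_{a,k}$ or $w_{a,k}$ only if it involves $y_{a,k}$. Whether it belongs to $S(C)$ therefore depends on finitely many of the statements $\pi(b)\in C$. This proves continuity.

(iii) Here $p_{a,k}=t_{a,k}$. Given an additive $l:X\to\R$, put $\varepsilon_a:=l(\pi(a))/m(a)$. Define $l':=l\pi$ on $F$ and
$$l'(y_{a,k}):=l'(t_{a,k})-\varepsilon_a,\qquad l'(s_{a,k}):=\sum_{j\le k}l'(t_{a,j})-2k\varepsilon_a.$$
The last expression vanishes for $k=0$ and $k=m(a)$, as it must. We get $l'(v_{a,k})=l'(w_{a,k})=\varepsilon_a$. Fewer than $\kappa$ points of $S(C)$ involve fewer than $\kappa$ elements $a\in A$, and we can choose $l$ so that all the corresponding $\varepsilon_a$ are positive. \cvd

\section{Cones of eventually positive functions}
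Let $\mathcal F$ be a proper filter on a set $\Omega$. Let $R$ be a $\Q$-algebra of functions $\Omega\to\Q$ that contains the constant function $\one$. We write $\one_A$ for the indicator of $A\subseteq\Omega$. The set
$$P(R,\mathcal F):=\{x\in R:\{x>0\}\in\mathcal F\}$$
is a convex cone of the additive group $R$. It contains $\one$ but not $0$.

\begin{example}{\rm
Let $R$ be the algebra of rational polynomials on $\N$, and let $\mathcal F$ be the cofinite filter. A polynomial is eventually positive exactly when its leading coefficient is positive. So the integer polynomials in $P(R,\mathcal F)\cup\{0\}$ form Ritzenthaler's cone. Our examples come from varying the algebra and the filter.}
\end{example}

\begin{lemma}\label{L:mu}
Let $l:R\to\R$ be a nonzero additive function that is bounded below on $P(R,\mathcal F)$. Put $\mu(A):=l(\one_A)$ whenever $\one_A\in R$. Then the following statements hold:
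\begin{itemize}
\item[\rm(i)] $l(x)\ge0$ whenever $\{x\ge0\}\in\mathcal F$. In particular, $\mu\ge0$, and $\mu(A)=0$ if $\Omega\setminus A\in\mathcal F$.
\item[\rm(ii)] $\mu(\Omega)>0$.
\item[\rm(iii)] Assume that $f:\Omega\to\N$ and all $\one_{\{f=n\}}$ belong to $R$. If $\mu(A)>0$, then $\mu(A\cap\{f=n\})>0$ for some $n$.
\end{itemize}
\end{lemma}
{\bf Proof.} (i) We have $\one+kx\in P(R,\mathcal F)$ for all $k\in\N$, so $l(\one)+kl(x)$ is bounded below.

(ii) Suppose that $l(\one)=0$. By (i), for all $x\in R$ and $k\in\Z$,
$$0\le l((x-k\one)^2)=l(x^2)-2kl(x).$$
Hence $l=0$, a contradiction.

(iii) Otherwise, $k\mu(A)=k\mu(A\cap\{f>k\})\le l(f)$ for all $k\in\N$, by (i). This is impossible. \cvd

The following lemma transfers such examples to arbitrary groups.

\begin{lemma}\label{L:transfer}
Let $W$ be a $\Q$-vector space whose dimension is at most the rank of a group $X$. There is an additive map $\iota:X\to W$ such that every element of $W$ has a positive integer multiple in $\iota(X)$. If $K\subseteq W$ is a nonempty convex cone, then so is $\iota^{-1}(K)$. If $K$ is also nowhere separable, then so is $\iota^{-1}(K)$.
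\end{lemma}
{\bf Proof.} Compose $X\to X\otimes\Q$ with a linear surjection onto $W$. Only the last statement needs proof. Let $l$ be additive and bounded below on $\iota^{-1}(K)$. This set contains a coset of $\ker\iota$, so $l$ vanishes on $\ker\iota$. Thus $l=l'\iota$ for some additive $l':W\to\R$. The function $l'$ is nonnegative on $K\cap\iota(X)$, hence on $K$, and so $l'=0$. \cvd

\section{Separation in countable groups}
We first remove the core assumption altogether. For each countable ordinal $\alpha>0$ fix a sequence $\alpha[1],\alpha[2],\dots$ of smaller ordinals. If $\alpha=\beta+1$, let it be constantly $\beta$. If $\alpha$ is a limit, let it increase to $\alpha$.

\begin{definition}{\rm (Obstruction of order $\alpha$)}
Let $\alpha<\omega_1$. Label the empty sequence by $\alpha_\emptyset:=\alpha$. Whenever a finite sequence $s$ has a label $\alpha_s>0$, label its extensions $sk$, $k\in\N$, by $\alpha_{sk}:=\alpha_s[k]$. Let $F_\alpha$ be the free commutative group on a symbol $e$ and symbols $u_s$, one for each $s$ with $\alpha_s>0$. Put
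$$z_\emptyset:=-e,\qquad z_{sk}:=kz_s+u_s,\qquad O_\alpha:=\{e\}\cup\{z_s:\alpha_s=0\}.$$
\end{definition}

For instance, $O_1=\{e\}\cup\{u_\emptyset-ke:k\in\N\}$. One maps it into Ritzenthaler's cone by sending $e$ to any given point of the cone and $u_\emptyset$ to a unit vector beyond the support of that point.

\begin{theorem}\label{T:alt}{\rm (Theorem of the alternative)}
Let $C$ be a subset of a countable group $X$, $c\in C$ and $x^0\in X$. Then exactly one of the following statements holds:
\begin{itemize}
\item[\rm(i)] There is an additive $l:X\to\R$ with $l(x^0)\le l(x)$ for all $x\in C$ and $l(x^0)<l(c)$.
\item[\rm(ii)] There are $\alpha<\omega_1$ and an additive $h:F_\alpha\to X$ with $h(e)=c-x^0$ and $h(O_\alpha)\subseteq\cone(C-x^0)$.
\end{itemize}
In particular, $C$ is properly separable from $x^0$ if and only if {\rm(ii)} fails for some $c\in C$.
\end{theorem}
{\bf Proof.} We may assume that $x^0=0$ and that $C$ is a convex cone. If both statements hold, then $lh\ge0$ on $O_\alpha$. By induction on $\alpha_s$, letting $k\to\infty$ in $z_{sk}=kz_s+u_s$, we get $l(h(z_s))\ge0$ for all labelled $s$. For $s=\emptyset$ this says that $l(c)\le0$, a contradiction.

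To show that one statement holds, we may replace $X$ by its subgroup $C-C$. Define $K_0:=C$ and, for $0<\alpha<\omega_1$,
$$K_\alpha:=\{x\in X:\mbox{there is }u\in X\mbox{ with }kx+u\in K_{\alpha[k]}\mbox{ for all }k\in\N\}.$$
By induction, $K_\alpha+C\subseteq K_\alpha$, and $K_\alpha$ is closed under positive integer multiples.

We next show, by induction on $\alpha$, that $K_\beta\subseteq K_\alpha$ for $\beta<\alpha$. Let $x\in K_\beta$, and write $x=c'-c''$ with $c',c''\in C$. Choose $k_0\in\N$ with $\alpha[k]\ge\beta$ for $k>k_0$, and put $u:=k_0c''$. Then $kx+u\in K_0$ for $k\le k_0$, and $kx+u\in K_\beta$ for $k>k_0$. In both cases $kx+u\in K_{\alpha[k]}$, so $x\in K_\alpha$.

Let $K:=\bigcup_{\alpha<\omega_1}K_\alpha$. Any countable subset of $K$ lies in a single $K_\beta$. By the definition of $K_{\beta+1}$, it follows that
\begin{equation}\label{E:closed}
kx+u\in K\mbox{ for all }k\in\N\quad\Longrightarrow\quad x\in K.
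\end{equation}

Case 1. Assume that $-c\in K_\alpha$ for some $\alpha$. Put $h(e):=c$. By recursion on the length of $s$, the definition of $K_{\alpha_s}$ lets us choose the values $h(u_s)$ so that $h(z_s)\in K_{\alpha_s}$ for all labelled $s$. This gives (ii).

Case 2. Assume that $-c\notin K$. List $C$ as $c^1,c^2,\dots$, possibly with repetitions, and put $y^0:=-c$. By \eqref{E:closed}, we can choose $k_n\in\N$ successively so that $y^n:=k_ny^{n-1}+c^n\notin K$. Let $\iota:X\to W:=X\otimes\Q$ be the natural map, and put
$$\hat C:=\{\iota(x)/r:x\in C,\ r\in\N\},\qquad m_n:=k_1\cdots k_n,\qquad d^n:=\sum_{i\le n}\frac{\iota(c^i)}{m_i}.$$
Since $C$ is a convex cone, so is $\hat C$, and $\iota^{-1}(\hat C)=C$. Hence $d^n-\iota(c)=\iota(y^n)/m_n\notin\hat C$.

The increasing union $U:=\bigcup_{n\in\N}(\hat C-d^n)$ is therefore a convex set that omits $-\iota(c)$. It contains $0$, the cone $\hat C$ and every point $-\iota(c^i)/m_i$. So $\cone U\supseteq\hat C-\hat C=W$. By Lemma \ref{L:LM}, there is a nonzero additive $l':W\to\R$ with $l'\ge-l'(\iota(c))$ on $U$. The nonzero function $l:=l'\iota$ then satisfies $0\le l(c^i)\le m_il(c)$ for all $i$. Since $C$ generates $X$, we must have $l(c)>0$. This gives (i). \cvd

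We now show that no substantially simpler characterization exists.

\begin{theorem}\label{T:tree}{\rm (Separation from all points or from none)}
Let $X$ be a countable group of infinite rank. There is a Borel map that assigns to each tree $T$ a nonempty convex cone $C_T\subseteq X\setminus\{0\}$, such that the following statements hold:
\begin{itemize}
\item[\rm(i)] If $T$ has a branch, then $C_T$ is strictly separable from $0$ and properly separable from every point of $X$.
\item[\rm(ii)] If $T$ has no branch, then $C_T$ is nowhere separable.
\end{itemize}
\end{theorem}
{\bf Proof.} Let $\Omega:=\N^\N$. Let $R$ be the countable $\Q$-algebra generated by $\one$, the coordinate functions $f_i$ and the indicators $\one_{\{f_i=n\}}$. For a finite sequence $s$, let $N_s$ be the set of its extensions in $\Omega$, so that $\one_{N_s}\in R$. Finitely many sets $N_s$ with $s$ nonempty cannot cover $\Omega$. Hence the sets $\Omega\setminus N_s$, $s\notin T$, generate a proper filter $\mathcal F_T$. Put $P_T:=P(R,\mathcal F_T)$ and
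$$D_T:=\{w\in R^{(\N)}\setminus\{0\}:w_n\in P_T\cup\{0\}\mbox{ for all }n\}.$$
This is a convex cone. Fix $\iota:X\to R^{(\N)}$ as in Lemma \ref{L:transfer}, and set $C_T:=\iota^{-1}(D_T)$.

We have $x\in P_T$ if and only if there is a finite set $E$ of sequences, disjoint from $T$, such that $x>0$ outside $\bigcup_{s\in E}N_s$. For fixed $x$, this is an open condition on $T$. So the maps $T\mapsto P_T$ and $T\mapsto C_T$ are Borel.

(i) A branch $b$ belongs to every member of $\mathcal F_T$, so $x(b)>0$ for all $x\in P_T$. The additive function $l_n(x):=(\iota(x))_n(b)$ is thus nonnegative on $C_T$. It is positive at some point of $C_T$, because a positive multiple of the vector with $\one$ in place $n$ and $0$ elsewhere lies in $\iota(X)$. For any $x^0\in X$ we have $l_n(x^0)=0$ for large $n$, and such an $l_n$ separates $C_T$ properly from $x^0$. The pointwise finite sum $\sum_nl_n$ is positive on all of $C_T$.

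(ii) Suppose that a nonzero additive function is bounded below on $P_T$, and let $\mu$ be as in Lemma \ref{L:mu}. By parts (ii) and (iii) of that lemma, we can choose $b_1,b_2,\dots$ successively with $\mu(N_{(b_1,\dots,b_n)})>0$ for all $n$. By part (i), each $(b_1,\dots,b_n)$ lies in $T$. So $T$ has a branch, a contradiction. Hence $P_T$ is nowhere separable. Restricting to each summand of $R^{(\N)}$, we see that $D_T$ is nowhere separable. Lemma \ref{L:transfer} now applies. \cvd

\begin{corollary}\label{C:borel}{\rm (No Borel criterion)}
Let $X$ be a countable group of infinite rank. Each of the following families is complete analytic:
\begin{itemize}
\item[\rm(i)] the nonempty convex sets $C\subseteq X\setminus\{0\}$ that are properly separable from $0$;
\item[\rm(ii)] the nonempty convex sets $C\subseteq X$ that are properly separable from every $x^0\notin C$;
\item[\rm(iii)] the nonempty sparse convex subsets of $\Z^{(\N)}$ of degree at most $3$ that are properly separable from $0$.
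\end{itemize}
Moreover, let $\mathcal B$ be a Borel, or merely coanalytic, family of subsets of $X$ with no nowhere separable member. Then $\mathcal B$ omits a convex cone that is properly separable from every point of $X$.
\end{corollary}
{\bf Proof.} For fixed $x^0$, the statement that $l\in\R^X$ is additive and separates $C$ properly from $x^0$ is a Borel condition on $(C,l)$. Hence the three families are analytic. The trees with a branch form the preimage of the first two families under $T\mapsto C_T$. By Theorem \ref{T:red}, they also form the preimage of the third under $T\mapsto S(C_T)$. Now apply Lemma \ref{L:IF}.

Finally, $\{T:C_T\in\mathcal B\}$ is a coanalytic set of trees with a branch. By Lemma \ref{L:IF}, it omits some tree $T$ with a branch, and $C_T$ is the required cone. \cvd

Theorem \ref{T:alt} uses $\aleph_1$ countable sets $O_\alpha$, none of which is strictly separable from $0$. This number is optimal, however the obstructions are chosen.

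\begin{corollary}\label{C:list}{\rm (No countable list of obstructions)}
Let $X$ be a countable group of infinite rank. For each $n\in\N$, let $A_n$ be a nonempty subset of a countable group $X_n$ that is not strictly separable from $0$. Then there is a nowhere separable convex cone $C\subseteq X\setminus\{0\}$ such that, for all $n$, no additive map $X_n\to X$ sends $A_n$ into $C$.
\end{corollary}
{\bf Proof.} Let $\mathcal A$ be the set of trees $T$ such that $h(A_n)\subseteq C_T$ for some $n$ and some additive $h:X_n\to X$. This set is analytic. No tree in $\mathcal A$ has a branch, since otherwise Theorem \ref{T:tree} (i) would give a function $lh$ that is positive on $A_n$. By Lemma \ref{L:IF}, the set of trees without a branch is not analytic. So one of them lies outside $\mathcal A$, and we take its cone $C_T$. \cvd

\section{Separation in uncountable groups}
By Remark \ref{R:core}, an empty pseudo relative core can be detected on a countable subset. The next result shows that inseparability cannot.

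\begin{theorem}\label{T:aleph1}{\rm (Countable subsets do not suffice)}
Every group $X$ of uncountable rank contains a nowhere separable convex cone $C$ with $0\notin C$, such that every nonempty countable subset of $C$ is strictly separable from every point outside $C$.
\end{theorem}
{\bf Proof.} We use Ulam's matrix \cite{Ula30}. Let $\mathcal F$ be the filter of cocountable subsets of $\Omega:=\omega_1$. For each $\beta<\omega_1$ fix an injection $j_\beta:\beta\to\N$. For $\xi<\omega_1$, put $f_\xi(\beta):=j_\beta(\xi)$ if $\beta>\xi$, and $f_\xi(\beta):=1$ otherwise. The algebra $R$ generated by $\one$, the $f_\xi$ and the indicators $\one_{\{f_\xi=n\}}$ has dimension at most $\aleph_1$. Take $\iota:X\to R$ from Lemma \ref{L:transfer}, and let $C:=\iota^{-1}(P(R,\mathcal F))$.

Let $B\subseteq C$ be nonempty and countable, and let $x^0\notin C$. The set $\{\iota(x^0)\le0\}$ is uncountable. It therefore contains a point $\beta$ at which all $\iota(x)$, $x\in B$, are positive. Evaluation at $\beta$ separates $B$ strictly from $x^0$.

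Suppose that a nonzero additive function is bounded below on $P(R,\mathcal F)$. By Lemma \ref{L:mu}, for each $\xi$ there is $n$ with $\mu(\{f_\xi=n\})>0$. So there are $n,m\in\N$ such that $\mu(\{f_\xi=n\})\ge1/m$ for infinitely many $\xi$. Take $k$ of these indices. At each $\beta$ above all of them, the sum of the corresponding indicators is at most $1$, since $j_\beta$ is injective. Lemma \ref{L:mu} (i) gives $k/m\le\mu(\Omega)$ for every $k$, which is absurd. By Lemma \ref{L:transfer}, $C$ is nowhere separable. \cvd

We now find the exact size of the subsets that have to be tested. Let $\mathcal P_\kappa(I)$ be the set of subsets of $I$ of cardinality less than $\kappa$. An ultrafilter on $\mathcal P_\kappa(I)$ is fine if it contains $\{B:i\in B\}$ for every $i\in I$. It is countably complete if it is closed under countable intersections or, equivalently, contains a piece of every countable partition. The following is one of the equivalent definitions in \cite{BM14}.

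\begin{definition}{\rm ($\omega_1$-strongly compact cardinal)}
An uncountable cardinal $\kappa$ is $\omega_1$-strongly compact if, for every set $I$, there is a countably complete fine ultrafilter on $\mathcal P_\kappa(I)$.
\end{definition}

\begin{theorem}\label{T:kappa}{\rm (Kirchberger type theorem for groups)}
For an uncountable cardinal $\kappa$, the following statements are equivalent:
\begin{itemize}
\item[\rm(i)] $\kappa$ is $\omega_1$-strongly compact.
\item[\rm(ii)] In every group, a nonempty convex set $C$ is properly separable from a point $x^0\notin C$ whenever all nonempty subsets of $C$ of cardinality less than $\kappa$ are.
\item[\rm(iii)] In every group $\Z^{(J)}$, a nonempty sparse convex set is properly separable from $0$ whenever all its nonempty subsets of cardinality less than $\kappa$ are strictly separable from $0$.
\end{itemize}
\end{theorem}
{\bf Proof.} (i) $\Longrightarrow$ (ii). Let $X$ be the group, and assume that $x^0=0$. Fix a countably complete fine ultrafilter on $\mathcal P_\kappa(C)$, to which the words ``almost all'' will refer. We have to find one point of $C$ at which the separating functions can all be normalized.

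For $B\in\mathcal P_\kappa(C)$, define a transfinite sequence starting from $B_0:=B$. If $B_\alpha\ne\emptyset$, choose an additive $l_{B,\alpha}:X\to\R$ that separates $B_\alpha$ properly from $0$, and put
$$B_{\alpha+1}:=\{x\in B_\alpha:l_{B,\alpha}(x)=0\}.$$
At limit ordinals take intersections. The sequence decreases strictly until it is empty. For $x\in B$, let $\rho_x(B)$ be the ordinal $\alpha$ with $x\in B_\alpha\setminus B_{\alpha+1}$. For each $x\in C$, this ordinal is defined for almost all $B$.

For $x,y\in C$, write $x\prec y$ if $\rho_x(B)<\rho_y(B)$ for almost all $B$. By countable completeness, an infinite descending sequence for $\prec$ would give, at a single $B$, an infinite descending sequence of ordinals. Hence $C$ has a $\prec$-minimal element $c$. For each $x\in C$ we then have $\rho_x(B)\ge\rho_c(B)$ for almost all $B$, that is,
\begin{equation}\label{E:min}
x\in B_{\rho_c(B)}\quad\mbox{for almost all }B.
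\end{equation}

If $c\in B$, then $l_{B,\rho_c(B)}(c)>0$. Let $l_B$ be the positive multiple of $l_{B,\rho_c(B)}$ with $l_B(c)=1$. Fix $x\in X$. For each $q\in\Q$, either $l_B(x)<q$ for almost all $B$, or $l_B(x)\ge q$ for almost all $B$. By countable completeness, $l_B(x)$ has the same real value for almost all $B$, and we call it $l(x)$. The function $l$ is additive, $l(c)=1$, and $l\ge0$ on $C$ by \eqref{E:min}.

(ii) $\Longrightarrow$ (iii). This is a special case.

(iii) $\Longrightarrow$ (i). Let $I$ be a set. If $|I|<\kappa$, the principal ultrafilter at $I$ is fine, so assume that $|I|\ge\kappa$. Let $\Omega:=\mathcal P_\kappa(I)$, let $\mathcal F$ be the filter generated by the sets $\{B:i\in B\}$, and put $C:=P(\Q^\Omega,\mathcal F)$.

For each $x\in C$ there is a finite set $I_x\subseteq I$ such that $x(B)>0$ whenever $B\supseteq I_x$. Given fewer than $\kappa$ points $x\in C$, the union $B$ of their sets $I_x$ belongs to $\Omega$, and evaluation at $B$ is positive at all of them. By Theorem \ref{T:red} (iii), our hypothesis applies to $S(C)$. By Theorem \ref{T:red} (i), some nonzero additive function $l$ is nonnegative on $C$.

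The set function $\mu$ of Lemma \ref{L:mu} is now defined on all subsets of $\Omega$. There is no infinite sequence of disjoint sets $A_n$ with $\mu(A_n)>0$. Indeed, if we choose $k_n\in\N$ with $k_n\mu(A_n)\ge n$, then $x:=\sum_nk_n\one_{A_n}$ would satisfy $l(x)\ge n$ for all $n$. Since $\mu(\Omega)>0$, it follows that some set $A$ with $\mu(A)>0$ cannot be split into two sets of positive measure. Therefore
$$\mathcal U:=\{E\subseteq\Omega:\mu(A\setminus E)=0\}$$
is an ultrafilter. It contains $\mathcal F$ by Lemma \ref{L:mu} (i), so it is fine. By Lemma \ref{L:mu} (iii), every countable partition of $\Omega$ has a piece $E$ with $\mu(A\cap E)>0$, and this piece lies in $\mathcal U$. So $\mathcal U$ is countably complete. \cvd

\begin{remark}{\rm
Strongly compact cardinals satisfy (i). In the other direction, a fine ultrafilter on $\mathcal P_\kappa(\kappa)$ is nonprincipal, so (i) implies that a measurable cardinal exists; see \cite[Chapters 10 and 20]{Jec03}. Hence ZFC, if consistent, does not prove that any cardinal satisfies (ii). If there is no measurable cardinal, then for every $\kappa$ some convex set of integer vectors of norm at most $\sqrt3$ is not properly separable from $0$, although each of its nonempty subsets of cardinality less than $\kappa$ is strictly separable from $0$.}
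\end{remark}

\section{Applications to optimization problems with cone constraints}
Let $Y:=\Q^{(\N)}$. Let $\mathcal D\subseteq Y$ be a convex cone with $e^1\in\mathcal D$ that is pointed, i.e., $\mathcal D\cap(-\mathcal D)=\{0\}$. Consider the problem
\begin{equation}\label{E:OP}
\min f(x):=x\quad\mbox{subject to}\quad x\in\Q,\quad g(x):=xe^1\in\mathcal D.
\end{equation}
For every such $\mathcal D$, the feasible set is $\{x\in\Q:x\ge0\}$ and the solution is $\bar x=0$. The groups are uniquely divisible and the data are additive. So all assumptions of \cite[Theorem 6.1]{LM26} hold, except possibly the one on the pseudo relative core. When that one holds too, the theorem provides a multiplier. By this we mean a nonzero pair $(\lambda,a)$, where $\lambda\ge0$ and $a:Y\to\R$ is additive and nonnegative on $\mathcal D$, such that
\begin{equation}\label{E:mult}
\lambda(f(\bar x)-f(x))+a(g(x))\le0,\quad\forall x\in\Q.
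\end{equation}

\begin{theorem}{\rm (No exact Borel constraint qualification)}
The cones $\mathcal D$ for which \eqref{E:OP} has a multiplier form a complete analytic family. The same is true if one requires $\lambda>0$. Hence no Borel or coanalytic condition on $\mathcal D$ is necessary and sufficient for either property.
\end{theorem}
{\bf Proof.} Both families are projections of Borel sets. Condition \eqref{E:mult} says exactly that $\lambda=a(e^1)$. Identify $Y$ linearly with the algebra $R$ in the proof of Theorem \ref{T:tree}, so that $e^1=\one$. Then $\mathcal D_T:=P_T\cup\{0\}$ is a pointed convex cone containing $e^1$, and $T\mapsto\mathcal D_T$ is Borel.

If $T$ has a branch $b$, then $\lambda:=1$ and $a(y):=y(b)$ form a multiplier. If $T$ has no branch, then $P_T$ is nowhere separable, which forces $a=0$ and $\lambda=0$. The conclusion follows from Lemma \ref{L:IF}. \cvd

\section{Conclusions}
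How far the pseudo relative core assumption can be weakened depends on the rank of the group. In finite rank it can be dropped. In countable groups of infinite rank it can be replaced by an exact condition, but such a condition is never Borel and cannot be reduced to countably many countable obstructions. Over all commutative groups, a test on subsets of bounded cardinality is sufficient only if an $\omega_1$-strongly compact cardinal exists. We have determined this last threshold for the whole class of groups. Its exact value for a given group of large rank is not determined here.

\end{document}
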